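# SINGLE-NODE SPECTRALIZATION: ONE VALUE DETERMINES ALMOST EVERY GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectralization replaces a structural signal on node tuples by its responses to multivariate spectral filters. Its expressive power has been measured by passing the responses of all tuples to a Weisfeiler–Leman (WL) refinement. We ask how much of the graph is stored at a single node, before any refinement. For almost every graph the answer is all of it, and the last bit of each response suffices. For every fixed even order $k\ge4$, the parities of the responses of two atomic types at any one node, under filters of degree $O(n^{2/k})$, determine almost every $n$-node graph up to isomorphism. This degree is optimal up to a constant factor among encodings that keep a bounded number of bits per response, and exact responses cannot lower the exponent below $2/(k+1)$. One additional order gives a polynomial-time decoder. The result extends to small random perturbations of arbitrary graphs and, for $k\ge6$, to dense random regular graphs. In contrast, almost no tree is determined by one spectralized atomic type of fixed order, even when all filters are available.

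## 1 INTRODUCTION

Spectral invariants give graph neural networks access to eigenspaces without a choice of eigenbasis (Fürer, 2010; Zhang et al., 2024). Anonymous (2027) interprets them as filtered copies of the identity signal and introduces *Spectralization*, which applies the higher-order filters of Wang et al. (2026) to any rooted graph invariant (RGI). Spectralized atomic types strengthen every level of the folklore WL hierarchy, and polynomial filter banks turn the construction into a practical structural encoding.

These guarantees concern an encoding together with a refinement that reads it at every tuple. They do not say what one value of the encoding contains. The question is also quantitative. Spectralization has two resources, the order of the signal and the degree of the filters, and it is natural to ask at what rate one can replace the other.

**Our contributions.** We study the responses at a diagonal tuple $(v,\dots,v)$. Our starting observation is that, modulo 2, they form a syndrome of a Reed–Muller code. The error locations correspond to the nodes of the graph, each represented by the parities of its walk counts from $v$. One atomic type determines these locations, and a second determines the edges between them.

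Theorem 4.4 shows that this succeeds at order $k\ge4$ with degree $O(n^{1/\lfloor k/2\rfloor})$. Thus, for every $\varepsilon>0$, a fixed order and degree $n^\varepsilon$ let every node of almost every graph determine the whole graph. For even $k$ the encoding has $O(n^2)$ bits, within a constant factor of the adjacency matrix. The main difficulty is that the error locations are strongly dependent, since they all come from powers of one symmetric matrix. We control this dependence for random graphs, for perturbed worst-case graphs, and for dense random regular graphs, on which 1-WL learns only the size and the degree.

We then establish the limits of single-node encodings. Theorem 5.1 gives matching lower bounds on the degree for parities and slightly weaker bounds for exact values. Theorem 5.2 extends Schwenk's theorem on cospectral trees to Spectralization of every fixed order.

## 2 RELATED WORKS

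The closest earlier question is that of Fuhlbrück et al. (2024), who ask when the numbers of walks from one node determine a graph. They give a sufficient spectral condition and observe that almost all trees have nodes at which this fails. Almost all graphs are identified by color refinement (Babai et al., 1980), which also succeeds after small random perturbations (Anastos et al., 2025), and by Fürer's spectral invariants (Arvind et al., 2025). These methods keep or hash a separate record for each node. Xiang (2026) recently proved that the generalized spectrum determines almost all graphs. That invariant consists of aggregate walk counts, as ours does, but a counting argument shows that it needs walks of length $\Omega(n/\sqrt{\log n})$. We use one root, one bit per count, and walks of length $O(n^{2/k})$. Maehara (2026) uses cubic moments of eigenvectors for reconstruction in a study of graphs with simple spectrum.

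Our methods draw on the theory of Reed–Muller codes under random errors (Abbe et al., 2015; Saptharishi et al., 2017). In particular, our decoder is a form of Jennrich's algorithm, which Kopparty & Potukuchi (2018) adapted to syndrome decoding over finite fields. Their probabilistic guarantees assume uniformly random error locations. Fourier analysis of random symmetric matrices against codes of large distance goes back at least to Wood (2017). Other borrowed ideas are credited where they are used.

## 3 PRELIMINARIES

**Notations.** Graphs are finite, simple and undirected. The graph $G$ has $n$ nodes and adjacency matrix $A$, which is our graph operator throughout. We write $e_v$ for a standard basis vector, $\mathbf 1$ for the all-ones vector and $J=\mathbf 1\mathbf 1^\top$. The weight of a vector over $\mathbb F_2$ is its number of nonzero entries. The order $k$ is fixed and $n\to\infty$. Implicit constants may depend on $k$ and on the parameter $\alpha$ below.

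**Spectralized Atomic Types.** A $k$-RGI is an isomorphism-invariant function of a graph and a $k$-tuple of its nodes. An atomic type is a pattern of equalities and adjacencies on a $k$-tuple, which we identify with its indicator RGI. The response of a real-valued $k$-RGI $\Phi$ to the monomial filter with exponents $\boldsymbol a=(a_1,\dots,a_k)$ is

$$M_{\Phi,\boldsymbol a}(G,\boldsymbol v)=\sum_{\boldsymbol z\in V(G)^k}\Phi(G,\boldsymbol z)\prod_{i=1}^k A^{a_i}(v_i,z_i).\tag{1}$$

Polynomial filters act by linearity. A continuous filter acts as any polynomial that agrees with it on all $k$-tuples of eigenvalues. The spectralized atomic type $\mathbf{Satp}_G(\boldsymbol v)$ of Anonymous (2027) consists of the distinct eigenvalues and the responses of all atomic types to all continuous filters.

**Single-Node Encodings.** The *degree-$K$ responses at $v$* are the numbers (1) with $\boldsymbol v=(v,\dots,v)$ and $\boldsymbol a\in\{0,\dots,K\}^k$. The filters involved have total degree at most $kK$. As in the structural encodings of Anonymous (2027), the spectrum is not supplied separately. An invariant *identifies* $(G,v)$ if every rooted graph with at most $n$ nodes and the same value is isomorphic to $(G,v)$.

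## 4 RECONSTRUCTION FROM A SINGLE NODE

Throughout this section, $k\ge4$ and $j=\lfloor k/2\rfloor$.

### 4.1 Parity Profiles

**Definition 4.1.** The *node type* is the atomic type $z_1=\dots=z_k$. The *edge type* is the atomic type in which $z_1=\dots=z_j$ is adjacent to $z_{j+1}=\dots=z_k$. The *parity profile* $\mathrm{Par}_{k,K}(G,v)$ consists of the degree-$K$ responses of these two types at $v$, reduced modulo 2.

The profile has $2(K+1)^k$ bits and can be computed entirely over $\mathbb F_2$. To describe it, give each node $x$ the *walk vector*

$$w_x=\big(A^0(v,x),\dots,A^K(v,x)\big)\in\mathbb F_2^{K+1},$$

and let $W_i$ be the matrix with columns $w_x^{\otimes i}$. By (1),

$$\mathrm{Par}_{k,K}(G,v)=\big(W_jW_{k-j}^\top,\;W_jAW_{k-j}^\top\big).\tag{2}$$

Since $t^2=t$ in $\mathbb F_2$, repeating an index shows that $W_i$ is a row submatrix of $W_{i+1}$ for $i\ge1$. The first matrix in (2) therefore lists the sums, over all walk vectors, of the monomials of degrees $1$ to $k$. This is a Reed–Muller syndrome.

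**Definition 4.2.** A family $(w_x)$ of vectors over $\mathbb F_2$ is *$j$-separated* if no $w_x$ is zero and

$$\sum_{x\in S}w_x^{\otimes j}\ne z^{\otimes j}$$

for every index set $S$ with $|S|\ge2$ and every vector $z$, including $z=0$.

**Proposition 4.3.** *If the walk vectors of $(G,v)$ are $j$-separated, then $\mathrm{Par}_{k,K}$ identifies $(G,v)$. If moreover $k$ is odd, a copy of $(G,v)$ can be computed from the profile in deterministic polynomial time.*

### 4.2 Random, Perturbed and Regular Graphs

The $j$-th powers of a $j$-separated family are linearly independent, so separation requires $(K+1)^j\ge n$. Our main theorem shows that a constant factor more suffices.

**Theorem 4.4.** *Let $K=2j\lceil 2n^{1/j}\rceil+1$, and draw $(G,v)$ from either of the following models.*

*(i) The neighborhood of $v$ is a fixed set of size $d$. The pairs not containing $v$ are edges independently, with possibly different probabilities in $[p,1-p]$, where $pd\ge20K\ln n$. If $j=2$, assume also that $d\le n-2$.*

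*(ii) We have $j\ge3$, the node $v$ is fixed, and $G$ is a uniformly random $d$-regular graph, where $nd$ is even and $\alpha n\le d\le(1-\alpha)n$ for a fixed $\alpha>0$.*

*With probability $1-\exp(-\Omega(n^{1/j}))$, the walk vectors are $j$-separated. Consequently $\mathrm{Par}_{k,K}$ identifies $(G,v)$, with a polynomial-time decoder when $k$ is odd.*

The failure probability is small enough to treat all roots at once.

**Corollary 4.5.** *For this $K$, with probability tending to one, $\mathrm{Par}_{k,K}$ identifies $(G,v)$ in each of the following cases.*

*(i) At every node $v$ of a uniformly random graph and, if $k\ge6$, of a random regular graph as above.*

*(ii) At every node $v$ of a graph obtained from an arbitrary graph by flipping each pair independently with probability $p$, where $7\sqrt{K\ln n/n}\le p\le1/2$.*

*(iii) If $k\ge6$, at a virtual node $v$ joined to all nodes of an arbitrary $(n-1)$-node graph whose pairs are flipped independently with probability $p$, where $20K\ln n/(n-1)\le p\le1/2$.*

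Part (iii) covers sparse inputs, since it needs only $O(n^{1/j}\log n)$ expected flips per node. In all three cases, one node's encoding determines every graph-level prediction target, with no message passing.

The proof, given in Appendix B, has two steps. We first expose the walk counts of a uniformly random graph one length at a time and show that each new coordinate is uniform subject to a few linear constraints. We then show that the *joint* law of all walk vectors barely changes in the other models.

## 5 LIMITS OF SINGLE-NODE ENCODINGS

We say that an encoding *fails almost everywhere* if the fraction of labeled $n$-node graphs $G$ for which it identifies some $(G,v)$ tends to zero.

**Theorem 5.1.** *Let $k\ge2$ and $j=\lfloor k/2\rfloor$. Each of the following encodings fails almost everywhere.*

*(i) The degree-$K$ responses of any $f$ fixed $k$-RGIs, each reduced to $\beta$ bits by any fixed rule, if $f\beta(K+1)^k\le n^2/3$.*

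*(ii) The parities of the degree-$K$ responses of all atomic types with at most two distinct nodes, if $(K+1)^j\le n/5$.*

*(iii) The exact degree-$K$ responses of all atomic types, if $(K+1)^{k+1}\log n\le c_kn^2$ for a suitable $c_k>0$.*

By Corollary 4.5 and part (ii), the least degree at which the parity profile identifies almost every graph is

$$\Theta\big(n^{1/\lfloor k/2\rfloor}\big)\qquad\text{for every }k\ge4.$$

For even $k$, part (i) shows that no other finite family of signals improves on this with a bounded number of bits per response.

Order two, the setting of classical spectral invariants, is much weaker. Its exact atomic-type responses at $v$ are determined by $A^a(v,v)$ and $(A^a\mathbf 1)(v)$ for $a\le2K+1$. These numbers have $O(K^2\log n)$ bits in total, so the proof of Theorem 5.1 forces $K=\Omega(n/\sqrt{\log n})$. Order four needs only $O(\sqrt n)$.

On trees, the conclusion of Theorem 4.4 is reversed.

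**Theorem 5.2.** *For every fixed $k$, almost every unlabeled $n$-node tree $G$ has the following property. For every $\boldsymbol v\in V(G)^k$ there are an $n$-node tree $G'\not\cong G$ and a tuple $\boldsymbol v'$ with $\mathbf{Satp}_G(\boldsymbol v)=\mathbf{Satp}_{G'}(\boldsymbol v')$.*

Color refinement identifies every tree and separates no two regular graphs of the same size and degree. It therefore behaves in the opposite way to a single spectralized value on these two classes.

## 6 CONCLUSION

One spectralized value typically contains the entire graph, and order can be traded for filter degree at a rate that we determined up to constants for parity profiles. The same encoding fails on almost every tree, where refinement still supplies essential information.

## A LIMITATIONS AND DISCUSSIONS

**Theoretical Analysis.** For exact responses and even $k\ge4$, we place the optimal exponent between $2/(k+1)$ and $2/k$ but do not determine it. We treat only the adjacency operator. Our positive results do not cover bounded-degree random graphs, or regular graphs at orders four and five.

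**Practical Realizations.** The results concern information content. Parities are cheap to compute exactly, but we do not claim that a trained network learns to decode them, or that rounded real responses suffice.

## B PROOFS FOR SECTION 4

All linear algebra in this appendix is over $\mathbb F_2$.

### B.1 Proof of Proposition 4.3

Write $W=W_j$. The profile contains $\Gamma=WW^\top$ and $\Delta=WAW^\top$. By separation, $W$ has independent columns. Hence $W^\top$ is surjective, and $\Gamma$ has the same $n$-dimensional column space as $W$.

Let $(G',v')$ have at most $n$ nodes and the same profile, with matrices $W'$ and $A'$. Since $\Gamma=W'W'^\top$, the matrix $W'$ has exactly $n$ columns, and they form a basis of the column space of $W$. Each is a $j$-th power and a nonempty sum of columns of $W$, so by separation it is a column of $W$. After relabeling $G'$, we have $W'=W$. Then $W(A-A')W^\top=0$, which gives $A=A'$. In both graphs the root is the unique node with $w_x(0)=1$.

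If $k=2j+1$, the profile also contains $\Gamma_a=WD_aW^\top$ for $0\le a\le K$, where $D_a$ is diagonal with entries $w_x(a)$. Find a set $R$ of $n$ independent rows of $\Gamma$. The corresponding rows of $W$ form an invertible matrix $Q$, and we can compute

$$\Gamma_a[R,R]\,\Gamma[R,R]^{-1}=QD_aQ^{-1}.$$

Intersect the eigenspaces of these matrices successively, discarding zero subspaces. At most $n$ subspaces remain at each step. The walk vectors are distinct, so we end with the $n$ lines spanned by the columns of $Q$. Each line has one nonzero vector, so we obtain $Q$ up to column order. Finally, $A=Q^{-1}\Delta[R,R]Q^{-\top}$, and $D_0$ marks the root. □

### B.2 Separation under Two Reference Laws

Put $m=2\lceil2n^{1/j}\rceil$ and $L=jm=K-1$. Let $U=V(G)\setminus\{v\}$ and $N=n-1$. Let $B$ be the adjacency matrix of $G-v$, which is *alternating*, meaning symmetric with zero diagonal. Let $b\in\mathbb F_2^U$ indicate the neighborhood of $v$. Define

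$$x_a=B^ab,\qquad \xi_y=(x_0(y),\dots,x_L(y))\quad(y\in U).$$

**Lemma B.1.** *If $(\xi_y)_{y\in U}$ is $j$-separated, then so are the walk vectors.*

*Proof.* Extend the $x_a$ by zero at $v$. Then $Ae_v=x_0$ and $Ax_a=x_{a+1}+\langle b,x_a\rangle e_v$. Thus $(e_v,Ae_v,\dots,A^Ke_v)$ and $(e_v,x_0,\dots,x_L)$ differ by a unitriangular transformation. Invertible linear maps preserve separation, so we may take $w_v=(1,0)$ and $w_y=(0,\xi_y)$.

Suppose that $\sum_{x\in S}w_x^{\otimes j}=z^{\otimes j}$ with $|S|\ge2$. The hypothesis forces $v\in S$. The entry $(0,\dots,0)$ gives $z(0)=1$, and the entries $(0,\dots,0,a)$ then give $z(a)=0$ for $a\ge1$. Hence $\sum_{y\in S\setminus\{v\}}\xi_y^{\otimes j}=0$, a contradiction. □

We fix $b$ and consider two laws for $B$, each with an associated subspace $X_{-1}$.

- Under $\mathbb P_0$, the matrix $B$ is a uniform alternating matrix, and $X_{-1}=\{0\}$.
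- Under $\mathbb P_1$, it is uniform subject to a prescribed attainable value of $B\mathbf 1$, and $X_{-1}=\{0,\mathbf 1\}$.

Assume that $b\notin X_{-1}$, and put $X_a=X_{-1}+\operatorname{span}(x_0,\dots,x_a)$. A vector is *balanced* if its weight lies strictly between $0.4N$ and $0.6N$. The sequence $(x_0,\dots,x_a)$ is *good* if all vectors of $x_i+X_{i-1}$ are balanced for each $1\le i\le a$. Let $D$ be the smaller of $0.4N$ and the least nonzero weight in $X_0$. For a good sequence, every vector in $X_a\setminus X_0$ is balanced, and every nonzero vector in $X_a$ has weight at least $D$.

**Lemma B.2.** *Under either law, conditionally on a good sequence $(x_0,\dots,x_a)$, the vector $x_{a+1}$ is uniform on a coset of $X_a^\perp$. The sequence $(x_0,\dots,x_L)$ is good with probability $1-e^{-\Omega(n)}$.*

*Proof.* The conditioning prescribes exactly the restriction of $B$ to $X_{a-1}$. So $B$ is uniform on a coset of the space of alternating matrices $C$ with $CX_{a-1}=0$. For such $C$, the vector $Cx_a$ lies in $X_a^\perp$. Conversely, let $z\in X_a^\perp$. Since $x_a\notin X_{a-1}$, there is $u\in X_{a-1}^\perp$ with $\langle u,x_a\rangle=1$. Then $C=zu^\top+uz^\top$ vanishes on $X_{a-1}$ and sends $x_a$ to $z$. This proves the first claim.

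By Hoeffding's inequality, a uniform vector is unbalanced with probability at most $2e^{-N/50}$. Restricting to a coset of $X_a^\perp$ multiplies this bound by at most $2^{a+2}$, and there are at most $2^{a+2}$ shifts to check. Sum over $a<L$ and use $L=O(\sqrt n)$. □

**Lemma B.3.** *Let $S\subseteq U$, and let $E$ be an event depending only on the bits $x_a(y)$ with $1\le a\le L$ and $y\in S$. Under either law,*

$$\mathbb P\big(E\text{ and }(x_0,\dots,x_L)\text{ is good}\big)\le2^{\rho L}\,\mathbb P_{\mathrm{iid}}(E),$$

*where $\mathbb P_{\mathrm{iid}}$ makes these bits independent and uniform. We may take $\rho=0$ if $|S|<D$, $\rho=3$ if $|S|\le N/2$, and $\rho=L+1$ always.*

*Proof.* Let $Y$ consist of the vectors of $X_a$ supported in $S$. The restriction of $X_a^\perp$ to $S$ has codimension $\dim Y$. By Lemma B.2, given a good prefix, each value of $x_{a+1}|_S$ has probability at most $2^{\dim Y-|S|}$. It thus suffices to show that $\dim Y\le\rho$ for $a<L$.

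The first and third cases are immediate. If $\dim Y\ge4$, then $Y$ has a two-dimensional subspace meeting $X_0$ trivially. Its three nonzero vectors are balanced and cover each point in the union of their supports exactly twice. Hence $|S|>0.6N$. □

The first step of the next proof is a variant of a lemma of Bhrushundi et al. (2020).

**Lemma B.4.** *Let the vectors $u_y^i\in\mathbb F_2^m$, for $1\le y\le s$ and $1\le i\le j$, be independent and uniform. For every tensor $\tau$,*

$$\mathbb P\Big(\sum_{y=1}^s u_y^1\otimes\dots\otimes u_y^j=\tau\Big)\le(j2^{-m/2})^s+2^{-8n}.$$

*Proof.* We first show that a subspace $Y\subseteq(\mathbb F_2^m)^{\otimes i}$ of dimension at most $(m/2)^i$ contains a product of $i$ independent uniform vectors with probability at most $i2^{-m/2}$. This is clear for $i=1$. For $i>1$, call $u$ *heavy* if $Y_u=\{t:u\otimes t\in Y\}$ has dimension greater than $(m/2)^{i-1}$. For independent vectors $u$, the subspaces $u\otimes Y_u$ form a direct sum inside $Y$. So the heavy vectors span fewer than $m/2$ dimensions, and the first factor is heavy with probability at most $2^{-m/2}$. If it is not heavy, apply induction to $Y_u$.

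Now let $r_\ell$ be the dimension of the span of the tensors $u_y^1\otimes\dots\otimes u_y^{j-1}$ with $y\le\ell$. Given these tensors for all $y$, the sum in the lemma is a linear function of $(u_y^j)_y$ of rank $mr_s$. The desired probability is therefore at most $\mathbb E\,2^{-mr_s}$.

Put $h=(m/2)^{j-1}$. Let $Z_\ell=2^{-mr_\ell}$ if $r_\ell\le h$, and $Z_\ell=0$ otherwise. By the first paragraph, the conditional expectation of $Z_{\ell+1}$ is at most

$$\big((j-1)2^{-m/2}+2^{-m}\big)Z_\ell\le j2^{-m/2}Z_\ell.$$

Hence $\mathbb E\,2^{-mr_s}\le(j2^{-m/2})^s+2^{-mh}$. Finally, $mh=2(m/2)^j\ge8n$. □

**Proposition B.5.** *Suppose that $D\ge\ln n$. If $j=2$, suppose also that the law is $\mathbb P_0$ and $b\ne\mathbf 1$. With probability $1-2^{-\Omega(m)}$, the sequence $(x_0,\dots,x_L)$ is good and $(\xi_y)$ is $j$-separated.*

*Proof.* By Lemma B.2, we may intersect every event below with the event that the sequence is good. Split the coordinates $1,\dots,L$ into $j$ consecutive blocks of length $m$, and let $\eta_y$ be the tensor product of the $j$ blocks of $\xi_y$. This is a subarray of $\xi_y^{\otimes j}$.

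Call $S$ *bad* if $|S|\ge2$ and $\sum_{y\in S}\xi_y^{\otimes j}$ is a $j$-th power. If $S$ is bad, then $\sum_S\xi_y\xi_y^\top$ has rank at most one. Also, $\sum_S\eta_y$ lies in the set $\mathcal T$ of products of $j$ vectors in $\mathbb F_2^m$, which has size at most $2^L$. Put $s_0=24j$.

*Step 1: sets with $|S|<s_0$.* By Lemma B.3 with $\rho=0$, some nonempty set of fewer than $s_0$ vectors $\xi_y$ sums to zero with probability at most $n^{s_0}2^{-L}$. Otherwise every such set is independent. Then no $\xi_y$ is zero, and $\sum_S\xi_y\xi_y^\top$ has rank $|S|$, so $S$ is not bad.

*Step 2: sets with $s_0\le|S|\le N/2$.* Let $\mathcal T'$ be any fixed set of at most $2^{2L}$ tensors. By Lemmas B.3 and B.4, the probability that $\sum_S\eta_y\in\mathcal T'$ for some such $S$ is at most

$$2^{5L}\Big(\sum_{s\ge s_0}(Nj2^{-m/2})^s+2^{N-8n}\Big)=O(2^{-L}).\tag{3}$$

Here we used $Nj2^{-m/2}\le2^{-m/4}$ for large $n$, and $s_0m/4=6L$. Take $\mathcal T'=\mathcal T$.

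*Step 3: sets with $|S|>N/2$, for $j\ge3$.* The same lemmas with $\rho=L+1$ bound the probability of a bad set by

$$2^{N+L(L+2)}\big((j2^{-m/2})^{N/2}+2^{-8n}\big).$$

This is $2^{-\Omega(n)}$, since $L^2=O(n^{2/3})$.

*Step 4: sets with $|S|>N/2$, for $j=2$.* The matrix $H=\sum_{y\in U}\xi_y\xi_y^\top$ has entries $H(a,c)=b^\top B^{a+c}b$, which depend only on $a+c$. Its block $\sum_U\eta_y$ thus lies in a fixed set of size $2^{2m-1}\le2^L$. If $S$ is bad, then $\sum_{U\setminus S}\eta_y$ lies in a fixed set of size at most $2^{2L}$. By (3), we may assume that $|U\setminus S|<s_0$. In that case $\operatorname{rank}H\le s_0$, and it remains to show that this is unlikely.

Let $H_a$ be the Gram matrix of $x_0,\dots,x_a$, and condition on a good prefix. By Lemma B.2, the new off-diagonal entries of $H_{a+1}$ are determined. The new diagonal entry $\langle x_{a+1},x_{a+1}\rangle=\langle x_{a+1},\mathbf 1\rangle$ is uniform, because $\mathbf 1\notin X_a$. Border a largest invertible submatrix of $H_a$ with the new row and column. The resulting determinant is nonzero for one of the two values of the diagonal entry, so the rank increases with probability at least $1/2$.

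It follows that the expectation of $2^{-\operatorname{rank}H}$, restricted to good sequences, is at most $(3/4)^L$. By Markov's inequality, $\operatorname{rank}H\le s_0$ has probability at most $2^{s_0}(3/4)^L$. □

### B.3 Changing the Law

Identify alternating matrices with graphs on $U$. Write $|C|$ for the number of edges of $C$, and put $\langle B,C\rangle=\sum_{y<z}B(y,z)C(y,z)$. For a subspace $X\subseteq\mathbb F_2^U$, define

$$\mathcal C(X)=\operatorname{span}\{ux^\top+xu^\top:\ x\in X,\ u\in\mathbb F_2^U\}.$$

Since $\langle B,ux^\top+xu^\top\rangle=u^\top Bx$, this is the annihilator of $\{B:BX=0\}$. In particular, $\mathcal C(\{0,\mathbf 1\})$ is the space of cuts.

Let $\mathbb P$ be one of the two reference laws, and let $\mu$ be any law on its support. Write $\widehat\mu(C)=\mathbb E_\mu(-1)^{\langle B,C\rangle}$. Fix a good sequence $(x_0,\dots,x_L)$ produced by some $B_0$ in the support of $\mathbb P$, and put $X=X_{L-1}$. Within that support, the event $E$ of producing this sequence is the coset $B_0+\{B:BX=0\}$. By orthogonality of characters,

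$$\mu(E)=\frac1{|\mathcal C(X)|}\sum_{C\in\mathcal C(X)}(-1)^{\langle B_0,C\rangle}\widehat\mu(C).$$

The summand is constant on cosets of $\mathcal C(X_{-1})$, and the zero coset contributes $|\mathcal C(X_{-1})|/|\mathcal C(X)|=\mathbb P(E)$. Therefore

$$\Big|\frac{\mu(E)}{\mathbb P(E)}-1\Big|\le\sum_{0\ne[C]\in\mathcal C(X)/\mathcal C(X_{-1})}|\widehat\mu(C)|.\tag{4}$$

If the right side is $2^{-\Omega(m)}$ uniformly over good sequences, then summing over the good separated sequences transfers Proposition B.5 to $\mu$.

To bound (4), we count the sparse elements of $\mathcal C(X)$ by decoding their rows, as in the study of tensor codes (Dinur et al., 2006).

**Lemma B.6.** *Let $\dim X\le K$, and suppose that all nonzero vectors of $X$ have weight at least $D$. Every nonzero $C\in\mathcal C(X)$ has $|C|\ge D/2$, and at most $n^{8Kt/D}$ elements have $|C|=t$.*

*Proof.* Take a basis $c_1,\dots,c_\ell$ of $X$ and write $C=\sum_i(u_ic_i^\top+c_iu_i^\top)$. Modulo $X$, row $y$ equals $\sum_ic_i(y)u_i$, which is a linear function of $\gamma_y=(c_i(y))_i$.

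Let $t=|C|>0$ and $\theta=2t/D$. Fewer than $D$ rows have weight greater than $\theta$. No nonzero vector of $X$ vanishes at all the remaining indices, so their vectors $\gamma_y$ span $\mathbb F_2^\ell$. Hence some $\ell$ rows of weight at most $\theta$ determine every row modulo $X$. If $\theta<1$, these rows vanish. All rows then lie in $X$ and have weight at most $2t<D$, which forces $C=0$. So $\theta\ge1$.

There are at most $n^{\ell+\ell\theta}$ choices for the positions and contents of these $\ell$ rows. A row of weight less than $D/2$ is determined by its coset modulo $X$. There are at most $2\theta$ other rows, and at most $(n2^\ell)^{2\theta}$ choices for their positions and contents. The product of these bounds is at most $n^{4K\theta}$. □

### B.4 Proof of Theorem 4.4(i)

Use the reference law $\mathbb P_0$. Here $D\ge0.4d\ge\ln n$, and $b\ne\mathbf 1$ if $j=2$, so Proposition B.5 applies. Independence of the edges gives $|\widehat\mu(C)|\le(1-2p)^{|C|}\le e^{-2p|C|}$. By Lemma B.6 and $pd\ge20K\ln n$, at most $e^{pt}$ elements of $\mathcal C(X)$ have $t$ edges. The right side of (4) is thus at most

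$$\sum_{0.2d\le t\le n^2}e^{-pt}\le n^{2-4K}.$$

Lemma B.1 and Proposition 4.3 complete the proof. □

### B.5 Proof of Theorem 4.4(ii)

By symmetry, we may fix the neighborhood $b$ of $v$. Then $\mu$ is the uniform law on graphs on $U$ with degrees $d-b(y)$. These degrees prescribe $B\mathbf 1$, so we use the reference law $\mathbb P_1$. Since $X_0=\{0,\mathbf 1,b,\mathbf 1+b\}$, we have $D=\Omega(n)$, and Proposition B.5 applies.

Put $\varepsilon=\alpha^3/40$. A *packing* is a family of edge-disjoint 4-cycles of the complete graph on $U$, with each node on at most $\varepsilon n$ of them. A 4-cycle is *switchable* if its pairs are alternately edges and non-edges of $B$. Flipping its four pairs then preserves all degrees. The next lemma is an instance of the standard switching method.

**Lemma B.7.** *Under $\mu$, the probability that a given packing of $s$ cycles has no switchable member is at most $e^{-\Omega(s)}+e^{-\Omega(n^2)}$.*

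*Proof.* Put $q=d/(n-1)$. Call $B$ *typical* if, for all $P,Q\subseteq U$, the number of adjacent ordered pairs in $P\times Q$ is within $\varepsilon n^2$ of $q|P||Q|$. In the binomial random graph $G(n,q)$, this fails with probability $e^{-\Omega(n^2)}$, by Hoeffding's inequality and a union bound. In our range of degrees, the enumeration formula of McKay & Wormald (1990) states that $G(n,q)$ is $d$-regular with probability

$$(\sqrt2e^{1/4}+o(1))\Big(\tbinom{n-1}{d}q^d(1-q)^{n-1-d}\Big)^n=e^{-O(n\log n)}.$$

So under $\mu$, the matrix $B$ is atypical with probability $\delta=e^{-\Omega(n^2)}$. By symmetry, fixing $b$ does not affect this probability.

Let $F$ be the union of the packing, which has maximum degree at most $2\varepsilon n$. Let $E_i$ be the event that none of the first $i$ cycles is switchable. Given a typical $B\in E_i$, we bring cycle $i$ to a fixed switchable pattern by correcting its $h\le4$ wrong pairs in a fixed order.

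To correct a pair $xy$, we flip a switchable cycle $xyy'x'$ whose other three pairs avoid $F$. At least $\alpha n/2$ nodes $x'\notin\{x,y\}$ are such that $xx'$ avoids $F$ and has the opposite status to $xy$, and likewise for $y'$. By typicality, the number of valid pairs $(x',y')$ is at least

$$\alpha^3n^2/4-3\varepsilon n^2-O(n)\ge\alpha^3n^2/8.$$

Earlier corrections alter only $O(1)$ pairs and do not affect this estimate.

The resulting graph lies in $E_{i-1}\setminus E_i$. Given the set of wrong pairs, it arises in at most $n^{2h}$ ways. Double counting gives

$$\mu(E_i)\le\delta+\Lambda\big(\mu(E_{i-1})-\mu(E_i)\big),\qquad \Lambda=16(8/\alpha^3)^4.$$

Thus $\mu(E_i)-\delta\le\frac{\Lambda}{1+\Lambda}(\mu(E_{i-1})-\delta)$, and the lemma follows. □

Call a 4-cycle *odd* for a graph $C$ if it contains an odd number of edges of $C$. The following averaging argument is familiar from coboundary expansion (Linial & Meshulam, 2006).

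**Lemma B.8.** *If a maximal packing of odd cycles for $C$ has $s$ members, then $C$ differs in $O(s)$ pairs from a cut or from the complement of a cut.*

*Proof.* By maximality, every odd cycle shares a pair with the packing or meets one of the $O(s/n)$ nodes that lie on $\lfloor\varepsilon n\rfloor$ members. So there are $O(sn^2)$ odd cycles, and some pair $xy$ lies on only $O(s)$ of them.

For $z\notin\{x,y\}$, put $f(z)=C(x,y)+C(y,z)$ and $g(z)=C(x,z)$. Then $C(z,u)=f(z)+g(u)$ for all but $O(s)$ ordered pairs of distinct $z,u\notin\{x,y\}$. Since $C$ is symmetric, $(f+g)(z)=(f+g)(u)$ for all but $O(s)$ such pairs. Hence $f+g$ equals a constant $\kappa$ outside $O(s/n)$ nodes.

Set $f(x)=0$ and $f(y)=C(x,y)+\kappa$. Then $C(z,u)=f(z)+f(u)+\kappa$ for all but $O(s)$ pairs of distinct nodes in $U$. The right side defines a cut if $\kappa=0$, and the complement of a cut otherwise. □

We now bound (4). From each nonzero coset choose a representative $C$ with the fewest edges, and take a maximal packing of $s$ odd cycles for it. Flipping the first switchable member is a $\mu$-preserving involution on the graphs that have one, and it changes $\langle B,C\rangle$. By Lemma B.7,

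$$|\widehat\mu(C)|\le e^{-\Omega(s)}+e^{-\Omega(n^2)}.$$

If Lemma B.8 places $C$ near a cut, then minimality gives $s=\Omega(|C|)$. Otherwise $C+C'+J=I+F'$ for a cut $C'$ and a graph $F'$ with $O(s)$ edges. The left side has rank at most $2K+1$, because $C+C'\in\mathcal C(X)$. An independent set of $F'$ gives an identity submatrix of the right side, so it has at most $2K+1$ nodes. By Turán's theorem, $s=\Omega(n^2/K)$.

By Lemma B.6 and $|\mathcal C(X)|\le2^{nK}$, the right side of (4) is therefore at most

$$\sum_{t\ge D/2}n^{8Kt/D}e^{-\Omega(t)}+2^{nK}e^{-\Omega(n^2/K)}=e^{-\Omega(n)},$$

since $D=\Omega(n)$ and $K=O(n^{1/3})$. Lemma B.1 and Proposition 4.3 complete the proof. □

### B.6 Proof of Corollary 4.5

In (ii), Chernoff's inequality shows that all degrees lie in $[pn/2,n-2]$ with probability tending to one. Every such degree satisfies $pd\ge20K\ln n$. For each node, condition on its neighborhood and apply Theorem 4.4(i), then take a union bound over the nodes. Part (i) follows from the case $p=1/2$, and from Theorem 4.4(ii) with a union bound. Part (iii) is Theorem 4.4(i) with $d=n-1$. □

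## C PROOFS FOR SECTION 5

### C.1 Proof of Theorem 5.1

An encoding with at most $R$ values identifies at most $R$ isomorphism classes of rooted $n$-node graphs. The fraction of labeled graphs with an identified root is then at most $R\,n!\,2^{-\binom n2}$. This tends to zero if $\log_2R\le0.4n^2$.

In (i), we have $\log_2R\le f\beta(K+1)^k$.

In (ii), every parity is an entry of $W_k\mathbf 1$, $W_aAW_{k-a}^\top$ or $W_a(J-I-A)W_{k-a}^\top$ for some $1\le a\le j$. All these matrices are determined by $W_1$ and $W_jA$. Hence $\log_2R\le2n(K+1)^j$.

In (iii), every response is an integer between $0$ and $n^{kK}$, by (1). The number of atomic types depends only on $k$, so $\log_2R=O((K+1)^{k+1}\log n)$. □

### C.2 Proof of Theorem 5.2

We combine Schwenk's cospectral limbs with the parity device of Cai et al. (1992). A *pendant copy* of a rooted tree is a copy joined to the rest of the graph by a single edge at its root. Write $\phi$ for the characteristic polynomial.

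*Step 1: an exchange that walks cannot see.* Let $S$ be the path $1,2,\dots,8$ with a leaf attached at node $3$. Let $R_0$ and $R_1$ be $S$ rooted at nodes $2$ and $5$. They are not isomorphic, because $S-2$ has an isolated node and $S-5$ has none. However,

$$\phi(S-2)=\phi(S-5)=\lambda^2(\lambda^2-2)(\lambda^4-4\lambda^2+2).$$

The closed-walk counts at a node $r$ are determined by $\phi(S-r)/\phi(S)$, so they agree at the two roots. By splitting walks into excursions, we see that exchanging a pendant $R_0$ and $R_1$ preserves all walk counts between nodes outside the copy. It also preserves the characteristic polynomial. Indeed, if the copy is attached to a node $y$ of a graph $G_0$, this polynomial is $\phi(G_0)\phi(S)-\phi(G_0-y)\phi(S-r)$.

*Step 2: the parity gadget.* For $\sigma\in\mathbb F_2^{k+1}$, let $Y_\sigma$ consist of a root with pendant copies of $R_{\sigma_1},\dots,R_{\sigma_{k+1}}$. We say that the $i$-th copy lies in *slot $i$*. For $c\in\mathbb F_2$, let $Z_c$ consist of a root with a pendant $Y_\sigma$ for every $\sigma$ with $\sum_i\sigma_i=c$. The rooted trees $Z_0$ and $Z_1$ have the same size. They are not isomorphic, since each child of the root carries an even number of copies of $R_1$ in $Z_0$ and an odd number in $Z_1$.

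Schwenk (1973) proved that, for any fixed rooted tree, almost every tree arises by identifying its root with a node of another tree. Apply this to a root with $k+1$ pendant copies of $Z_0$. Almost every tree $G$ then has $k+1$ disjoint pendant copies of $Z_0$. Given $\boldsymbol v$, choose a copy containing no entry of $\boldsymbol v$, and replace it by $Z_1$ to obtain $G'$.

For $n>2|V(Z_0)|$, any two pendant subtrees with $|V(Z_0)|$ nodes are equal or disjoint. So $G'$ has exactly one fewer pendant copy of $Z_0$ than $G$, and $G'\not\cong G$.

*Step 3: equality of responses.* Slots now refer only to the chosen copy. Obtain $G^{(i)}$ from $G$ by exchanging $R_0$ and $R_1$ in slot $i$ of every $Y_\sigma$. The map $\sigma\mapsto\sigma+e_i$ gives an isomorphism $G^{(i)}\to G'$ that fixes $\boldsymbol v$ and preserves slot numbers. By Step 1, $G$ and $G'$ are therefore cospectral.

Fix an atomic type and a monomial filter, and group the tuples $\boldsymbol z$ in (1) by the set of slot numbers they meet. A tuple has only $k$ entries, so each group misses some slot $i$. By Step 1, the terms of this group are the same in $G$ and $G^{(i)}$. By the isomorphism, their sum is the same in $G^{(i)}$ and $G'$.

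Hence all polynomial responses at $\boldsymbol v$ agree. Since the spectra coincide, so do all continuous responses, and $\mathbf{Satp}_G(\boldsymbol v)=\mathbf{Satp}_{G'}(\boldsymbol v)$. □
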